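\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}^{(n)}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sep}{\mathrm{sep}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{\sf On the Price of Regularizing BART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian tree ensembles rely on their prior to keep each tree small.
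To prove near-optimal posterior concentration for BART, \citet{RS19} replaced its polynomially decaying split probabilities with geometrically decaying ones, and much later theory has adopted this change.
We determine what the change costs.
Let the regression function be a single tree with $K$ leaves in $p=K^\theta$ dimensions.
The original prior learns it with squared error $K/n$, up to logarithms.
For the modified prior, we prove matching upper and lower bounds showing that the worst-case squared error is $K^{\kappa(\theta)+o(1)}/n$ (as long as this tends to zero), where
$\kappa(\theta)=1+\inf_{z=1,2,\dots}\{z\theta+(1-\theta)/z\}$.
In particular, the modified prior can be inconsistent where the original is near-minimax. This happens even with independent uniform predictors.
The lower bound holds for any fixed number of trees, for the posterior mean, and for every Galton-Watson prior with non-increasing split probabilities that obeys the tail bound of Ro\v{c}kov\'a and Saha.
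In fixed dimension, the worst-case squared error of the modified Bayesian CART is $K(\log n)^{p+o(1)}/n$.
\end{abstract}

\section{Tree Priors in Theory and in Practice}

Frequentist analysis of a posterior often ends with advice about the prior.
Such advice usually comes from sufficient conditions, which certify that a prior works on one class of functions.
They do not say whether the certified prior is as good as the one it replaces on other classes.
This paper studies that question for Bayesian Additive Regression Trees (BART), the sum-of-trees method of \citet{CGM10}.

BART grows each tree by the branching process of \citet{CGM98}, where a node at depth $d$ splits with probability $\alpha(1+d)^{-\gamma}$.
Early concentration results for Bayesian forests are due to \citet{RP20} and \citet{LY18}.
\citet{RS19} (henceforth RS19) took up the branching process itself.
Their proof needs a tree to have more than $k$ leaves with prior probability at most of order $\e^{-ck\log k}$.
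They left open whether the original prior has this property, and secured it by making the split probability proportional to $\alpha^d$.
Geometric decay was then used by \citet{CR21} for uncertainty quantification and by \citet{JR23} for piecewise anisotropic functions, among others.
The approximating trees in these works have logarithmic depth.
Penalized least squares needs no restriction on depth: it recovers any tree with $K$ leaves with squared error of order $K\log(np)/n$ \citep{CG21,XGT26}.

Less is known about lower bounds.
\citet{CR21} show that dyadic Bayesian CART loses a logarithmic factor.
Polynomial losses have been proved for single trees on additive functions \citep{TAY22} and for BART on rotated functions \citep{HJ26}.
In both cases axis-parallel steps approximate the truth poorly.
Like \citet{HJ26}, we combine an approximation lower bound with posterior control of complexity.
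Our truths, however, are themselves trees, so the loss is due to the prior alone.

We first show that the tail bound of RS19 is equivalent to an exponential penalty on the {\sl path length} of a tree, the sum of the depths of its leaves.
A prior with this penalty must either pay for a deep tree or rebuild it as a shallower tree with more leaves.
We find the exact exponent of this trade-off and show that a sum of $n^{o(1)}$ trees does no better than one tree.
The closest combinatorial result we know is by \citet{Arya02}, who proved size-height trade-offs for a single binary space partition in the plane.
Our lower bounds cover higher dimensions, ensembles and approximate fits.
They imply that the modified prior loses a power of $n$ exactly when $p$ grows like a power of $n$.
Once $p\geq K^{1/3}$, it needs about $K^2$ observations to learn a tree that the original prior learns from about $K$.

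Section \ref{sec:model} sets up the model and Section \ref{sec:conc} collects tools for posterior concentration.
Section \ref{sec:gw} links the tail bound to path length.
Sections \ref{sec:upper} and \ref{sec:lower} bound the cost of rebalancing from above and from below.
The main theorems are stated in Section \ref{sec:main}, discussed in Section \ref{sec:disc} and proved in Section \ref{sec:proofs}.

\section{Trees, Forests and Their Priors}\label{sec:model}

We observe
$$
Y_i=f_0(\x_i)+\varepsilon_i,\qquad \x_i\in[0,1]^p,\quad 1\leq i\leq n,
$$
with independent standard normal errors, and we measure distance by $\|f\|_n^2=n^{-1}\sum_i f(\x_i)^2$.
A tree $\mT$ partitions the cube recursively.
Each internal node has a rule $(j,c)$, which sends $\x$ to the left child if $x_j\leq c$ and to the right child otherwise.
We identify a node with its box $\Omega$ and write $d(\Omega)$ for its depth, the root having depth zero.

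\begin{definition}(Size and Path Length)
The size $|\mT|$ of a tree is its number of leaves, and its path length $L(\mT)$ is the sum of their depths.
For an ensemble $\mE=(\mT_1,\dots,\mT_T)$ we put $|\mE|=\sum_t|\mT_t|$ and $L(\mE)=\sum_tL(\mT_t)$.
\end{definition}

The depths of the internal nodes of $\mT$ add up to $L(\mT)-2(|\mT|-1)$.
Clearly $L(\mT)\leq|\mT|^2$, while Kraft's inequality and convexity give
\begin{equation}\label{eq:kraft}
L(\mT)\geq|\mT|\log_2|\mT|,\qquad L(\mE)\geq|\mE|\log_2(|\mE|/T).
\end{equation}
Let $\mF_K$ be the set of step functions with heights in $[-1,1]$ on a tree with at most $K$ leaves.
Throughout, we work in the regime
\begin{equation}\label{eq:regime}
K=n^{\lambda+o(1)},\qquad p=K^{\theta+o(1)},\qquad T=n^{o(1)},\qquad 0<\lambda<1,\quad\theta\geq0 .
\end{equation}
This includes every fixed $T$, such as $T=1$ (Bayesian CART) and the default $T=200$.
No method achieves squared error $o(K/n)$ over $\mF_K$ on all designs, because the problem contains the estimation of $K$ normal means.

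\subsection{The Branching Process on Partitions}
The $T$ trees are a-priori independent.
A node at depth $d$ splits with probability $\rho_d$.
It then receives a uniformly chosen variable $j$ and a threshold chosen uniformly from $x_{1j},\dots,x_{nj}$.
Empty cells are allowed, so the shape of a tree is exactly a Galton-Watson process (see Remark \ref{rem:rules} for other conventions).
We always assume that $(\rho_d)$ is positive, non-increasing and free of $n$, and that $\rho_1<1$.
The two priors we compare are
\begin{align}
\rho_d&=\alpha(1+d)^{-\gamma},&&0<\alpha<1,\ \gamma>0&&\text{(original)},\label{eq:orig}\\
\rho_d&=\rho_0\,\alpha^d,&&0<\alpha<1/2,\ 0<\rho_0\leq1&&\text{(geometric)}.\label{eq:geom}
\end{align}

\subsection{The Step Heights}
Given $\mE$, the leaves receive independent $\mathcal N(0,1/T)$ heights, and $f$ is the sum of the $T$ resulting step functions.
We write $\Pi$ for the prior, $\Pi(\cdot\mid\Y)$ for the posterior and $\bar f$ for the posterior mean.
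Constants $c,C>0$ may change from line to line and never depend on $n$.

\section{Concentrating and Stalling}\label{sec:conc}

We say that the posterior {\sl concentrates at} $\epsilon_n$ if $\Pi(\|f-f_0\|_n>\epsilon_n\mid\Y)\to0$ in probability.
It {\sl stalls at} $\epsilon_n$ if $\Pi(\|f-f_0\|_n\leq\epsilon_n\mid\Y)\to0$ in probability.
The posterior mean stalls at $\epsilon_n$ if $\P(\|\bar f-f_0\|_n\leq\epsilon_n)\to0$.
As usual in worst-case statements, $f_0$ and the design may depend on $n$.
When the design is random, probabilities include its randomness.

We will use three standard facts.
\begin{itemize}
\item[(F1)] On any $2n$ points, the ensembles with $|\mE|\leq S$ induce at most $[4p(2n+1)]^S\leq\e^{CS\log n}$ different $T$-tuples of partitions. Indeed, the shapes can be coded with $2S$ bits, and a rule can act on the points in at most $p(2n+1)$ ways.
\item[(F2)] Let $\xi$ be a vector of independent standard normals or independent symmetric signs, and let $P_V$ be the projection on a subspace $V$. Then $\P(\|P_V\xi\|_2>t)\leq5^{\dim V}\e^{-t^2/8}$, by a union bound over a $1/2$-net of the unit sphere of $V$.
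\item[(F3)] If a class of events picks out at most $N$ subsets of any $n$ points, then with probability at least $1-8N\e^{-nt^2/32}$ all its empirical frequencies in an iid sample of size $n$ are within $t$ of their means \citep[Theorem 12.5]{DGL96}.
\end{itemize}
The next lemma is a version of the prior mass and sieve argument of \citet{GV07}, arranged so that it also controls the posterior mean.

\begin{lemma}\label{lem:post}
Let $f^*$ be a step function with heights in $[-1,1]$ on a tree $\mT^*$, and let
\begin{equation}\label{eq:Gamma}
\Gamma\geq n\|f^*-f_0\|_n^2+\sum_{\Omega\text{ internal in }\mT^*}\log(1/\rho_{d(\Omega)})+T|\mT^*|\log n .
\end{equation}
There is a constant $C_1$, depending only on $(\rho_d),\lambda,\theta$, with the following property.
Let $\mS$ be a set of ensembles of size at most $S$ with $\Pi(\mE\notin\mS)\leq\e^{-C_1\Gamma}$, and let
$G=\{\mE\in\mS,\ n\|f-f_0\|_n^2\leq C_1(\Gamma+S\log n)\}$.
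Then, uniformly over designs,
\begin{equation}\label{eq:G}
\int_{G^c}(1+n\|f\|_n)\dd\Pi(\cdot\mid\Y)\to0\quad\text{in probability}.
\end{equation}
\end{lemma}

\begin{proof}
Move each threshold of $\mT^*$ down to the nearest observed value, and delete the split if there is none.
This preserves $f^*$ on the design and increases no depth.
If only the root remains, replace it by a stump with two equal heights.
The prior probability that $\mT_1$ is this tree and all other trees are stumps is at least $\e^{-C\Gamma}$.
Now ask each height to lie within $1/(T\sqrt n)$ of its target, the target being zero for $t\geq2$.
This has probability at least $\e^{-CT\log n}$ for a leaf of $\mT_1$ and at least $n^{-C}$ for any other leaf.
Hence $\mathcal B=\{n\|f-f_0\|_n^2\leq4\Gamma\}$ has $\Pi(\mathcal B)\geq\e^{-C\Gamma}$.

The log likelihood ratio is $\ell(f)=\sum_i\varepsilon_i(f-f_0)(\x_i)-n\|f-f_0\|_n^2/2$.
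By Jensen's inequality, $\log\int_{\mathcal B}\e^{\ell}\dd\Pi\geq\log\Pi(\mathcal B)+Z-2\Gamma$, where $Z$ is centered normal with variance at most $4\Gamma$.
So $\int\e^\ell\dd\Pi\geq\e^{-C\Gamma}$ with probability tending to one.

Given $\mE$, each $f(\x)$ is a-priori standard normal.
The integral of $(1+n\|f\|_n)\e^\ell$ over $\{\mE\notin\mS\}$ therefore has expectation at most $(1+n)\e^{-C_1\Gamma}$.
For $\mE\in\mS$, the vector $((f-f_0)(\x_i))_i$ lies in one of $\e^{CS\log n}$ subspaces of dimension at most $S+1$, by (F1).
By (F2), with probability tending to one, all such $f$ satisfy
$$
\ell(f)\leq(CS\log n)^{1/2}\sqrt n\,\|f-f_0\|_n-n\|f-f_0\|_n^2/2 .
$$
For large $C_1$ this is at most $-C_1\Gamma/4$ outside $G$, so the remaining part of the integral is at most $(1+n)\e^{-C_1\Gamma/4}$.
Since $\Gamma\geq\log n$, the claim follows for large $C_1$.
\end{proof}

\section{What the Galton-Watson Prior Penalizes}\label{sec:gw}

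The regularization requirement of RS19 reads
\begin{equation}\label{eq:tail}
\Pi(|\mT|>k)\leq C\e^{-ck\log k}\qquad\text{for all }k\geq1 .
\end{equation}
It mentions only the size of a tree.
A branching process, however, can control size only through depth, and so \eqref{eq:tail} turns out to constrain the shape as well.

\begin{lemma}\label{lem:gw}
The following are equivalent: (i) the tail bound \eqref{eq:tail}; (ii) $\rho_d\leq C\alpha^d$ for some $C\geq1$ and $0<\alpha<1$; (iii) $\E\,\e^{cL(\mT)}<\infty$ for some $c>0$.
Moreover, $\E\,\e^{|\mT|}<\infty$ whenever $\rho_d\to0$.
\end{lemma}

\begin{proof}
All $k=2^{d+1}-1$ possible nodes of depth at most $d$ split with probability at least $\rho_d^k$, and then $|\mT|>k$.
So (i) gives $\rho_d\leq C^{1/k}k^{-c}$, which implies (ii).
There are at most $4^k$ shapes with $k$ leaves.
Under (ii), each has probability at most $C^k\alpha^{L-2k}$, where $L$ is its path length.
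With $c=\frac12\log(1/\alpha)$, the bound \eqref{eq:kraft} yields
$$
\E\,\e^{cL(\mT)}\leq\sum_{k\geq1}(4C/\alpha^2)^k\alpha^{(k\log_2k)/2}<\infty .
$$
Markov's inequality and \eqref{eq:kraft} show that (iii) implies (i).
Finally, choose $d_0$ with $\rho_{d_0}\leq1/20$.
A tree with $k$ leaves has at least $k-2^{d_0}$ internal nodes of depth at least $d_0$.
Hence $\Pi(|\mT|=k)\leq C5^{-k}$.
\end{proof}

In particular the original prior \eqref{eq:orig} violates \eqref{eq:tail} for every $\gamma$, which answers the question left open in RS19.
For priors that do satisfy \eqref{eq:tail}, the posterior inherits the penalty on path length.

\begin{corollary}\label{cor:post}
Assume \eqref{eq:tail}, and let $\Gamma\geq\sqrt K$ satisfy \eqref{eq:Gamma}.
There are constants $C_2,C_3$, depending only on $(\rho_d),\lambda,\theta$, such that \eqref{eq:G} holds with
$$
G=\{L(\mE)\leq C_2\Gamma,\ n\|f-f_0\|_n^2\leq C_2\Gamma\},
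$$
and such that $L(\mE)\leq C_2\Gamma$ implies $|\mE|\log n\leq C_3\Gamma$ for large $n$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:gw}(iii) and $\Gamma\geq T$, the complement of $\mS=\{L(\mE)\leq C\Gamma\}$ has prior mass at most $\e^{-C_1\Gamma}$ when $C$ is large.
If $|\mE|\geq K^{1/4}$, then \eqref{eq:kraft} and \eqref{eq:regime} give $|\mE|\log n\lesssim L(\mE)$.
Otherwise $|\mE|\log n\leq\Gamma$.
Now apply Lemma \ref{lem:post}.
\end{proof}

For the balanced $k$-$d$ trees of RS19, path length is $|\mT|\log_2|\mT|$ and is absorbed by the last term of \eqref{eq:Gamma}.
For an unbalanced tree it can be much larger.

\section{Rebalancing a Tree}\label{sec:upper}

A tree {\sl refines} $\mT$ if each of its leaves lies inside a leaf of $\mT$.
A refinement carries every step function that $\mT$ does, so we look for refinements with small path length.
We may assume that $\mT$ has no empty boxes.

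\subsection{Separators \`a la Brent}
The first construction adapts the separator method for reducing the depth of formulas \citep{Brent74,BCE95}.
In our setting, isolating a separator node takes up to $2p$ splits.

\begin{lemma}\label{lem:brent}
Let $p\leq K$, let $z\geq1$ be an integer and put $W=6p(K/p)^{1/z}$.
Every tree with at most $K$ leaves has a refinement with at most $W^z$ leaves and depth at most $zW$, hence with path length at most $zW^{z+1}$.
\end{lemma}

\begin{proof}
Consider a tree with at most $K'$ leaves and let $1\leq w\leq K'$.
We claim that some tree with at most $6pK'/w$ cells has each cell meeting at most $w$ of these leaves.

Write $|\Omega|$ for the number of leaves below $\Omega$.
A node with $|\Omega|>w$ is processed as follows, starting at the root.
Descend from $\Omega$, always to the child with more leaves, and let $\Omega'$ be the last node on this path with $|\Omega|-|\Omega'|\leq w$.
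Cut $\Omega'$ out of $\Omega$ with at most $2p$ splits.
Every piece that is cut off meets at most $w$ leaves.
If $\Omega'$ is internal, split it by its own rule and process those children that have more than $w$ leaves.
Both children have fewer than $|\Omega|-w$ leaves.
By induction, at most $2|\Omega|/w-1$ nodes are processed from $\Omega$ downwards: with zero, one or two processed children, the count is at most $1$, $2(|\Omega|-w)/w$ or $2|\Omega|/w-1$, respectively.
Each uses at most $2p+1$ splits, which proves the claim.

The restriction of a tree to a box that meets at most $w$ leaves is a tree with at most $w$ leaves.
We can thus apply the claim in $z-1$ successive rounds with $K'/w=(K/p)^{1/z}$.
Afterwards each cell meets at most $p(K/p)^{1/z}\leq W$ leaves, and a last round applies the restricted tree itself.
Each round multiplies the number of cells by at most $W$ and adds at most $W$ to the depth.
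\end{proof}

Optimizing the exponent of $W^{z+1}$ leads to
\begin{equation}\label{eq:kappa}
\kappa(\theta)=1+\inf_{z=1,2,\dots}\left\{z\theta+\frac{1-\theta}{z}\right\}.
\end{equation}
This function is piecewise linear, with breaks at $\theta=1/(z^2+z+1)$.
It satisfies $\kappa(0)=1$, $\kappa(\theta)>1$ for $\theta>0$, and $\kappa(\theta)=2$ for $\theta\geq1/3$.

\subsection{Dyadic Fragments}
In fixed dimension we use a different construction.
It combines dyadic decomposition with weight balancing, as does the planar point location method of \citet{Prep81}.

\begin{lemma}\label{lem:dyadic}
Fix $p$. Every tree with at most $K$ leaves has a refinement with $O(K\log^{p-1}K)$ leaves and depth $O(\log K)$.
\end{lemma}

\begin{proof}
Replacing thresholds by their ranks, view the tree as a partition of $\{1,\dots,2^h\}^p$ with $h=\lceil\log_2K\rceil$.
Every interval is the disjoint union of its maximal dyadic subintervals, of which there are at most $2h$.
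Decompose the first $p-1$ sides of a box in this way, leave the last side whole, and call the resulting boxes its fragments.

We build a new tree in which each fragment of each old node is a node.
Suppose this is done for $\Omega$.
If $\Omega$ splits on $x_p$, apply its rule to all its fragments.
If it splits on $x_j$ with $j<p$, bisect along $x_j$ any piece that the threshold crosses, until no piece is crossed.
In both cases the pieces are the fragments of the children of $\Omega$.
The new tree has $J\leq K(2h)^{p-1}$ leaves, and each path contains at most $(p-1)h$ bisections.

The splits on $x_p$ form connected clusters, and a path meets at most $(p-1)h+1$ of them.
A cluster slices a box into consecutive slabs.
If these contain $w_1,w_2,\dots$ leaves, with total $w$, the splits of the cluster can be reordered so that slab $i$ is reached in at most $\log_2(w/w_i)+2$ steps \citep{GM59}.
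The logarithms telescope along a path, so the depth is at most $3(p-1)h+2+\log_2J$.
\end{proof}

\section{Trees That Resist Rebalancing}\label{sec:lower}

A forest can fit $f_0$ without any of its trees refining the true one, since steps in different trees may cancel.
But a forest takes the same value at two points that share a leaf in every tree.
Our lower bounds use only this property.

\begin{definition}(Test Pair)
A test pair consists of random points $\X,\X'$ and a function $g$ with values in $\{-1,0,1\}$ such that $g(\X')=-g(\X)$ almost surely and $\P(g(\X)\neq0)\geq1/2$.
A tree separates the pair if it puts $\X$ and $\X'$ in different leaves.
We write $\sep(\mE)$ for the probability that some tree of $\mE$ does so.
\end{definition}

Thresholds in this section are arbitrary real numbers.
We will use twice that an ensemble has at most $L(\mE)/D$ internal nodes of depth at least $D$, because they are outnumbered by the leaves below them.

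\subsection{A Uniform Design}

\begin{lemma}\label{lem:unif}
Let $2\leq p'\leq p$ and $m\geq1$.
There is a test pair with $\X$ and $\X'$ each uniform on $[0,1]^p$ and $g\in\mF_{2mp'+1}$ such that, for every ensemble and every integer $D\geq1$,
$$
\sep(\mE)\leq\frac{TD}{p'}+\frac{L(\mE)}{Dmp'} .
$$
\end{lemma}

\begin{proof}
Call coordinate $j$ active if $j\leq p'$ and $x_j\leq1/p'$.
Cut $(0,1/p']$ into $m$ equal intervals and halve each of them.
Let $g=\pm1$ according to whether the first active coordinate lies in a left or a right half, and let $g=0$ if no coordinate is active.
Examining the coordinates in order gives a tree for $g$ with $2mp'+1$ leaves.
Draw $\X$ uniformly and obtain $\X'$ by translating each active coordinate to the other half of its interval.
This is a test pair, since $1-(1-1/p')^{p'}\geq1/2$.

Any one rule distinguishes $\X$ from $\X'$ with probability at most $1/(mp')$.
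The nodes of depth at least $D$ thus account for the second term.
For the other nodes, form $\widetilde\X$ from $\X$ by redrawing each active coordinate uniformly on $(1/p',1]$.
Then $\widetilde\X$ is independent of the set of active coordinates.
Its $T$ paths test at most $TD$ coordinates at depths less than $D$.
With probability at least $1-TD/p'$ none of these is active, and then both $\X$ and $\X'$ follow $\widetilde\X$ through all these nodes.
\end{proof}

\subsection{Trees as Searches for a Minimum}\label{sec:min}
To match Lemma \ref{lem:brent}, we hide the smallest coordinate among decoys that approach it at many scales.
A tree that follows a decoy must branch on its identity, which multiplies the size by about $p$.
A tree that follows few decoys must try many thresholds in turn, which makes it deep.

Let $b\geq2$ and $H\geq1$ be integers, put $m=b^H$ and rescale the cube to $[0,m]^p$.
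For $k\in\{0,\dots,m-1\}$ define
$$
v_0(k)=k,\qquad v_s(k)=b^s(\lfloor k/b^s\rfloor+1),\quad1\leq s\leq H,
$$
so that $k<v_1(k)\leq\dots\leq v_H(k)=m$.
For a vector of {\sl scales} $\sigma\in\{0,\dots,H\}^p$, let $\x(k,\sigma)$ have coordinates $v_{\sigma_j}(k)$.
Obtain $\x'(k,\sigma)$ from it by adding $1/2$ to each coordinate of scale zero.
The function
$$
g(\x)=(-1)^{\lceil2\min_jx_j\rceil}
$$
lies in $\mF_{2mp+1}$: test all coordinates against $0$, then against $1/2$, and so on.
If some scale is zero, then $g(\x(k,\sigma))=1$ and $g(\x'(k,\sigma))=-1$.

Suppose a tree separates these two points.
Then the path of $\x(k,\sigma)$ turns left at a threshold in $[k,k+1/2)$, and it cannot turn left at a threshold below $k$. Therefore
\begin{equation}\label{eq:knows}
\text{if the two points are separated, the leaf of $\x(k,\sigma)$ determines $k$.}
\end{equation}

\begin{lemma}\label{lem:decoy}
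Let $A\geq2$ and suppose that $q=A^H/p\leq1$.
Draw $k$ uniformly and, independently, draw iid scales with $\P(\sigma_j=s)=A^s/p$ for $s<H$ and the remaining mass on $H$.
Conditionally on some scale being zero, $\X=\x(k,\sigma)$, $\X'=\x'(k,\sigma)$ and $g$ form a test pair with
$$
\sep(\mE)\leq\frac{4TH}{A}+\frac{2L(\mE)}{\Lambda_0},\qquad
\Lambda_0=\frac1{AHb}\,\min_{1\leq y\leq H}\frac{m^{1+1/y}}{q^{y+1}} .
$$
\end{lemma}

\begin{proof}
Some scale is zero with probability at least $1/2$.
It is thus enough to drop the conditioning and show that one tree separates the pair with probability at most $2H/A+L(\mT)/\Lambda_0$.

A left turn at a rule $(j,c)$ with $c<m$ is called a {\sl discovery} if it is the first such turn on coordinate $j$ along its path.
Separation requires at least one discovery.
If the path to a leaf $\Omega$ has $y$ discoveries, then $\X\in\Omega$ forces $y$ specified coordinates to have scale below $H$.
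Since $\P(\sigma_j<H)\leq q$, we get from \eqref{eq:knows} that
\begin{equation}\label{eq:leafprob}
\P(\X\in\Omega,\ \X'\notin\Omega)\leq q^y/m .
\end{equation}

{\sl Step 1: a discovery leaves few likely values.}
Define
$$
Q(c)=\bigcup_{s=0}^{H-1}\big(b^s\mathbb Z\cap(c-b^{s+1},c]\big),\qquad|Q(c)|\leq Hb .
$$
Condition on $k$ and on $\X$ taking a given discovery edge with rule $(j,c)$.
Let $s<H$ be the largest scale with $v_s(k)\leq c$.
Given $k$, the coordinates of $\X$ are independent, and we are conditioning on a box whose $j$th side ends at $c$.
So $\sigma_j$ has its original law restricted to a set of scales with largest element $s$.
It equals $s$ with probability at least $A^s/(1+A+\dots+A^s)\geq1-1/A$.
In that case $X_j=v_s(k)\in Q(c)$, because $c<v_{s+1}(k)\leq v_s(k)+b^{s+1}$.

For each $i$, the point $\X$ takes at most one edge that is the $i$th discovery of its path.
Hence, with probability at least $1-H/A$, each of its first $H$ discoveries $(j,c)$ satisfies $X_j\in Q(c)$.
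Call a leaf {\sl regular} if it contains a point $\x\in[0,m]^p$ with $x_j\in Q(c)$ at every discovery on its path.
We have shown that the irregular leaves with at most $H$ discoveries have total probability at most $H/A$.

{\sl Step 2: there are few shallow regular leaves.}
At most $(DHb)^y$ regular leaves have $y$ discoveries and depth at most $D$.
To see this, take a point $\x$ as in the definition and record, for each discovery $(j,c)$, its depth and the rank of $x_j$ in $Q(c)$.
The path can be rebuilt from this record.
At a rule $(j,c)$ with $c\geq m$, turn left.
If $c<m$ and $j$ has been discovered, use the known value $x_j$.
Otherwise turn left exactly when the current depth is in the record, and in that case read off $x_j$.

{\sl Step 3: summation.}
For $1\leq y\leq H$ put $D_y=m^{1/y}/(qAHb)$.
By Step 2 and \eqref{eq:leafprob}, the regular leaves with $y$ discoveries and depth at most $D_y$ contribute at most $(D_yHbq)^y/m=A^{-y}$.
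The sum over $y\leq H$ is at most $H/A$.
A leaf with $1\leq y\leq H$ and $d(\Omega)>D_y$ contributes at most
$$
\frac{q^y}{m}\leq d(\Omega)\,\frac{AHb\,q^{y+1}}{m^{1+1/y}}\leq\frac{d(\Omega)}{\Lambda_0}.
$$
A leaf with $y>H$ contributes at most $q^{H+1}/m=bq^{H+1}/m^{1+1/H}\leq d(\Omega)/\Lambda_0$.
The last two kinds of leaves together contribute at most $L(\mT)/\Lambda_0$.
\end{proof}

\subsection{Searching Among Few Predictors}
When $p$ is fixed there are too few coordinates to occupy every scale.
We keep the same points and the same $g$, but choose the occupied scales at random.

\begin{lemma}\label{lem:fixed}
Fix $p$ and $T$, and let $r=\lceil p/T\rceil-1$.
There is $c_0>0$ such that, for all large $K$, some test pair with $g\in\mF_K$ and $|g|=1$ satisfies
$$
\sep(\mE)\leq1-c_0\qquad\text{whenever}\qquad L(\mE)\leq c_0K\log K\left(\frac{\log K}{\log\log K}\right)^r .
$$
\end{lemma}

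\begin{proof}
Take
$$
H=\left\lfloor\frac{\log(K/3p)}{(2p+3)\log\log K}\right\rfloor,\qquad b=\lfloor(K/3p)^{1/H}\rfloor,\qquad D=\lceil\log^{p+1}K\rceil .
$$
Then $b\geq\log^{2p+3}K-1$, and $m=b^H$ satisfies $m\leq K/3p$ and $m\sim K/3p$.
Let $\Sigma$ consist of the scale vectors that take exactly $r$ distinct nonzero values, each on exactly $T$ coordinates.
Some scale is zero because $rT<p$, and $|\Sigma|\leq(r+1)^p\binom Hr$.
Draw $k$ and $\sigma\in\Sigma$ uniformly and independently.
A single rule distinguishes the two points with probability at most $1/m$.
The nodes of depth at least $D$ therefore contribute at most $L(\mE)/(Dm)=o(1)$ to $\sep(\mE)$, and we may truncate all trees at depth $D$.

{\sl Step 1: entry nodes.}
Let $1\leq s\leq H$ and let $\sigma$ be any vector with entries in $\{0\}\cup\{s+1,\dots,H\}$.
The {\sl entry node} of a tree for $(k,s,\sigma)$ is the first node on the path of $\x(k,\sigma)$ whose rule $(j,c)$ has $\sigma_j=0$ and $k\leq c<v_s(k)$. It has the following property.
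\begin{itemize}
\item[$(*)$] If the coordinates of scale zero are moved anywhere in $[k,v_s(k)]$, the point still reaches the entry node. If there is no entry node, it still reaches the same leaf.
\end{itemize}
Call $k$ {\sl good} if every entry node, over all trees, all $s\geq2$ and all such $\sigma$, has $c\geq v_{s-1}(k)$.
Fix the tree, $s$ and $\sigma$, and condition on $v_s(k)$.
This fixes the point obtained by moving the coordinates of scale zero to $v_s(k)$.
By $(*)$, the entry node is one of the at most $D$ internal nodes on the path of this point.
Now $v_{s-1}(k)$ is uniform on $b$ values, and a given $c$ can satisfy $k\leq c<v_{s-1}(k)$ for only one of them.
Hence the fraction of $k$ that are not good is at most $TH(H+1)^pD/b=o(1)$.

{\sl Step 2: many pairs that need different leaves.}
For a good $k$ and a set $R=\{s_1>\dots>s_r\}\subset\{1,\dots,H\}$, we build $\sigma^{k,R}\in\Sigma$ in $r$ steps, starting from $\sigma=0$.
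At step $i$, find the entry nodes of all trees for $(k,s_i,\sigma)$ and give scale $s_i$ to their split variables.
If there are fewer than $T$ such variables, make up the number with the lowest-indexed remaining coordinates of scale zero.

Suppose one tree separates the pairs indexed by $(k,\sigma^{k,R})$ and $(k,\sigma^{k,R'})$, where $R\neq R'$.
Let $i$ be the first index at which the sets differ, say $s=s_i>s_i'$, and let $\sigma$ be the common vector before step $i$.
All four points arise from $\x(k,\sigma)$ as in $(*)$.
So the tree has an entry node $(j,c)$ for $(k,s,\sigma)$, and all four points reach it.
There $\x(k,\sigma^{k,R})$ turns right, since its $j$th coordinate is $v_s(k)>c$.
The point $\x(k,\sigma^{k,R'})$ turns left, since its $j$th coordinate is at most $v_{s-1}(k)\leq c$.
These two points thus lie in different leaves.

Together with \eqref{eq:knows}, this shows that $\mE$ separates at most $|\mE|$ of the pairs $(k,\sigma^{k,R})$ with $k$ good.
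There are at least $\frac m2\binom Hr$ such pairs, while \eqref{eq:kraft} gives $|\mE|\leq\frac m4\binom Hr$ when $c_0$ is small.
Hence $1-\sep(\mE)\geq\frac14(r+1)^{-p}-o(1)$.
\end{proof}

\section{Posterior Concentration and Its Limits}\label{sec:main}

We can now compare the two priors.
Part (a) below is a benchmark that follows from standard arguments.
Parts (b) and (c) are our main result: they identify the worst-case exponent of the geometric prior.

\begin{theorem}(The Price of the Tail Bound)\label{thm:main}
Assume \eqref{eq:regime}, let $\kappa$ be given by \eqref{eq:kappa} and fix $\delta>0$.
\begin{enumerate}
\item[(a)] Under the original prior \eqref{eq:orig}, for every design and every $f_0\in\mF_K$, the posterior concentrates at $\epsilon_n$ with $\epsilon_n^2=CTK\log^2n/n$.
\item[(b)] Under the geometric prior \eqref{eq:geom}, for every design and every $f_0\in\mF_K$, the posterior concentrates at $\epsilon_n$ with $\epsilon_n^2=K^{\kappa(\theta)+\delta}/n$.
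\item[(c)] Let $\theta>0$ and let the prior satisfy \eqref{eq:tail}, as \eqref{eq:geom} does. There are an iid design and $f_0\in\mF_K$ for which the posterior and its mean stall at $\epsilon_n$ with
$$
\epsilon_n^2=c\min\{1,\,K^{\kappa(\theta)-\delta}/n\}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}
Section \ref{sec:proofs}.
\end{proof}

For example, take $K\asymp n^{0.6}$, $p\asymp n^{0.2}$ and $T=200$.
The original prior has squared error $O(n^{-0.4}\log^2n)$, whereas every prior satisfying \eqref{eq:tail} is inconsistent over $\mF_K$.
The design in part (c) has dependent coordinates, but a polynomial loss also occurs without dependence.

\begin{theorem}(Uniform Design)\label{thm:unif}
Assume \eqref{eq:regime}, \eqref{eq:tail} and $p/T\to\infty$, and let the $\x_i$ be iid uniform on $[0,1]^p$.
There is $f_0\in\mF_K$ for which the posterior and its mean stall at $\epsilon_n$ with
$$
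\epsilon_n^2=c\min\left\{1,\frac{K\min(p,K)}{Tn}\right\}.
$$
\end{theorem}

For $\theta\geq1$ this already matches Theorem \ref{thm:main}(b).
In fixed dimension the loss is logarithmic, with a power that grows linearly in $p$.

\begin{theorem}(Fixed Dimension)\label{thm:fixed}
Assume \eqref{eq:regime} with $p$ and $T$ fixed.
Under \eqref{eq:geom}, for every design and every $f_0\in\mF_K$, the posterior concentrates at $\epsilon_n$ with $\epsilon_n^2=CK\log^pn/n$.
Under any prior satisfying \eqref{eq:tail}, there are an iid design and $f_0\in\mF_K$ for which the posterior stalls at $\epsilon_n$ with
$$
\epsilon_n^2=c\,\frac{K\log n}{n}\left(\frac{\log n}{\log\log n}\right)^{\lceil p/T\rceil-1}.
$$
\end{theorem}

For Bayesian CART the two bounds agree up to a power of $\log\log n$.
Finally, the polynomial loss does not require a discontinuous truth.

\begin{corollary}\label{cor:holder}
Let $T=n^{o(1)}$ and $p=n^{\omega+o(1)}$ with $0<\omega<1/2$, and let $0<\nu\leq1$.
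Consider the functions $f_0(\x)=\psi(\min_jx_j)$ with $|\psi|\leq1$ and $|\psi(s)-\psi(t)|\leq|s-t|^\nu$. Put
$$
a_0=\frac{1-\omega}{2\nu+1},\qquad a=\max_{z=1,2,\dots}\frac{1-(z+1)\omega}{2\nu+1+1/z},
$$
and fix $\delta>0$.
For every design and every such $f_0$, the posterior concentrates at $n^{-\nu a_0+\delta}$ under \eqref{eq:orig} and at $n^{-\nu a+\delta}$ under \eqref{eq:geom}.
Under \eqref{eq:tail}, the posterior and its mean stall at $n^{-\nu a-\delta}$ for some iid design and some such $f_0$.
\end{corollary}

With a Lipschitz $\psi$ and $p\asymp n^{1/4}$, the modification thus slows the rate from $n^{-1/4}$ to $n^{-1/8}$.

\begin{remark}\label{rem:rules}
For the geometric prior, the lower bounds do not depend on how splitting rules are drawn.
Their proofs use only that the probability of a shape is at most the product of its split probabilities, and that with probability at least $\e^{-CT}$ no tree has more than two leaves.
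Both facts survive non-uniform variable selection and the exclusion of empty cells.
\end{remark}

\section{Discussion}\label{sec:disc}

Our results mark how far the approach of RS19 extends.
Their prior learns every tree, on every design, within a factor $n^{o(1)}$ of the optimal rate when $p=n^{o(1)}$.
It ceases to do so as soon as $p$ is a power of $n$.
No other non-increasing split probabilities can repair this while keeping the tail bound \eqref{eq:tail}.
There is no conflict with the theorem of RS19, which concerns H\"older functions with $p\lesssim\log^{1/2}n$.
But theory for the geometric prior can be polynomially more pessimistic than the behavior of the default BART posterior.

The polynomial lower bounds use truths that involve polynomially many predictors, and they make no claim about sparse truths.
Three questions remain open here.
We do not know the exact exponent under the uniform design when $0<\theta<1$.
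In fixed dimension with $T\geq2$, we have only placed the power of the logarithm between $\lceil p/T\rceil$ and $p$.
We have also not determined how much of the loss is recovered by using polynomially many trees.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Upper Bounds}
For Theorem \ref{thm:main}(a), take $f^*=f_0$ on its own tree.
All depths are below $K$, so $\Gamma=CTK\log n$ satisfies \eqref{eq:Gamma}.
By the last claim of Lemma \ref{lem:gw}, the set $\mS=\{|\mE|\leq C'\Gamma\}$ meets the condition of Lemma \ref{lem:post} when $C'$ is large, and that lemma gives the result.

Under \eqref{eq:geom}, the sum in \eqref{eq:Gamma} is at most $CL(\mT^*)$.
For Theorem \ref{thm:main}(b) with $\theta<1$, choose a fixed $z$ that comes within $\delta/4$ of the infimum in \eqref{eq:kappa}, and let $\mT^*$ be the refinement from Lemma \ref{lem:brent}.
For $\theta\geq1$ use the tree of $f_0$ itself, whose path length is at most $K^2$.
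In both cases Corollary \ref{cor:post} applies with $f^*=f_0$ and $\Gamma=K^{\kappa(\theta)+\delta/2}$.
For the upper bound in Theorem \ref{thm:fixed}, use Lemma \ref{lem:dyadic} and $\Gamma=CK\log^pn$.

\subsection{From Test Pairs to Posteriors}

\begin{lemma}\label{lem:transfer}
Assume \eqref{eq:tail} and let $\Lambda\geq K$.
Given a test pair, draw the design iid from the equal mixture of the laws of $\X$ and $\X'$.
Let $f_0=\tau g$ with $\tau^2=c_1\min(1,\Lambda/n)$.
There is a constant $\eta\in(0,1/20]$, depending only on $(\rho_d),\lambda,\theta$, such that the following hold for each $c_0>0$ and every sufficiently small constant $c_1$.
\begin{enumerate}
\item[(a)] If $\sep(\mE)\leq\P(g(\X)\neq0)-c_0$ whenever $L(\mE)\leq\Lambda$, the posterior stalls at $\tau\sqrt{c_0}/2$.
\item[(b)] If $\sep(\mE)\leq\eta$ whenever $L(\mE)\leq\Lambda$, the posterior and its mean stall at $\tau/4$.
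\end{enumerate}
\end{lemma}

\begin{proof}
Since $n\tau^2\geq c_1K$, Corollary \ref{cor:post} applies for large $n$ with $f^*=0$ and $\Gamma=2n\tau^2$.
Let $G$ be the set defined there, and let $\mS$ consist of all ensembles, with arbitrary thresholds, such that $L(\mE)\leq C_2\Gamma$.
For small $c_1$, every $\mE\in\mS$ has $L(\mE)\leq\Lambda$ and $|\mE|\log n\leq2C_3c_1n$.

Generate the design from iid copies $(\X_i,\X_i')$ of the pair, letting independent fair coins decide whether $\x_i=\X_i$ or $\x_i=\X_i'$.
For an ensemble $\mE$, let $U$ be the set of $i$ such that $g(\X_i)\neq0$ and no tree separates the $i$th pair.
Let $V$ be the space of vectors $(f(\X_i))_{i\in U}$ as the heights vary, so that $\dim V\leq|\mE|$.
Neither $U$ nor $V$ depends on the coins.
Given the pairs, $g_U=(g(\x_i))_{i\in U}$ is a vector of independent symmetric signs.

Fix $\zeta>0$ and take $c_1$ small in terms of $\zeta$.
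By (F1)--(F3) and Hoeffding's inequality, with probability tending to one, the following hold for all $\mE\in\mS$:
\begin{equation}\label{eq:three}
\frac{\#\{\text{separated pairs}\}}n\leq\sep(\mE)+\zeta,\quad\ 
\|P_Vg_U\|_2^2\leq\zeta n,\quad\ 
\|g\|_n^2\geq\P(g(\X)\neq0)-\zeta .
\end{equation}
If $f$ is supported on $\mE$, then $f(\x_i)=f(\X_i)$ for $i\in U$, so $(f(\x_i))_{i\in U}\in V$.

In case (a), \eqref{eq:three} gives $|U|\geq(c_0-2\zeta)n$.
Hence every $f$ in $G$ satisfies
$$
n\|f-f_0\|_n^2\geq\tau^2\big(|U|-\|P_Vg_U\|_2^2\big)\geq\tau^2(c_0-3\zeta)n .
$$
Taking $\zeta<c_0/4$ and using \eqref{eq:G} proves (a).

In case (b), part (a) applies with $c_0=1/4$, so only the mean remains.
Take $\zeta=\eta$ and split the empirical inner product $\langle f,g\rangle_n$ into the indices in $U$ and the separated indices.
At all other indices $g$ vanishes.
On $G$ we have $\|f\|_n\leq(1+\sqrt{2C_2})\tau$, so \eqref{eq:three} and the Cauchy-Schwarz inequality give
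$$
|\langle f,g\rangle_n|\leq(\sqrt\eta+\sqrt{2\eta})\|f\|_n\leq\tau/8
$$
when $\eta$ is small in terms of $C_2$.
By \eqref{eq:G}, $\langle\bar f,g\rangle_n\leq\tau/8+o_\P(1/n)$.
Since $\|g\|_n\leq1$ and $\tau\geq1/n$, with probability tending to one,
\[
\|\bar f-f_0\|_n\geq\langle f_0-\bar f,g\rangle_n\geq\tau(1/2-\eta)-\tau/8-o_\P(1/n)>\tau/4 .\qedhere
\]
\end{proof}

\subsection{Lower Bounds}
{\sl Theorem \ref{thm:main}(c).}
We may assume $\delta<\kappa(\theta)-1$.
Suppose first that $\theta<1$.
Fix an integer $H>2/\delta$, and apply Lemma \ref{lem:decoy} with $b=\lfloor(K/3p)^{1/H}\rfloor$ and $A=\lceil T\log n\rceil$.
For large $n$ we have $g\in\mF_K$, $m=K^{1-\theta+o(1)}$, $b\leq K^{1/H}$ and $q=K^{-\theta+o(1)}\leq1$. Because
$$
(1-\theta)(1+1/y)+\theta(y+1)=1+y\theta+(1-\theta)/y\geq\kappa(\theta),
$$
we obtain $\Lambda_0\geq K^{\kappa(\theta)-1/H-o(1)}$.
So $\sep(\mE)\to0$ uniformly over $L(\mE)\leq\Lambda=K^{\kappa(\theta)-\delta}$, and Lemma \ref{lem:transfer}(b) gives the result.
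If $\theta\geq1$, build the same test pair on $\lfloor\sqrt K\rfloor$ coordinates and hold the others constant.
Splits on constant coordinates can be deleted without changing $\sep(\mE)$ or increasing $L(\mE)$, and $\kappa(1/2)=2=\kappa(\theta)$.

{\sl Theorem \ref{thm:unif}.}
Apply Lemma \ref{lem:unif} with $p'=\min(p,\lfloor K/3\rfloor)$, $m=\lfloor K/3p'\rfloor$ and $D=\lfloor\eta p'/2T\rfloor$.
Then $g\in\mF_K$, and $\sep(\mE)\leq\eta$ whenever $L(\mE)\leq\Lambda=\eta Dmp'/2$.
Here $\Lambda\asymp K\min(p,K)/T$ eventually exceeds $K$, so Lemma \ref{lem:transfer}(b) applies.

{\sl Theorem \ref{thm:fixed}.}
Combine Lemma \ref{lem:fixed} with Lemma \ref{lem:transfer}(a).

\subsection{Proof of Corollary \ref{cor:holder}}
Put $K=3p\lceil n^a\rceil$, so that $\lambda=a+\omega$ and $\theta=\omega/\lambda\in(0,1)$.
The definition of $a$ gives
$$
\lambda\kappa(\theta)=\min_z\{(z+1)\omega+(1+1/z)a\}=1-2\nu a ,
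$$
and in particular $\lambda<1$.
Replacing $\psi$ by a step function on $\lceil n^a\rceil$ equal intervals gives $f^*\in\mF_K$ with $n\|f^*-f_0\|_n^2\leq n^{1-2\nu a}$.
The proof of Theorem \ref{thm:main}(b) applies to this $f^*$ with the same $\Gamma$.
For the original prior, use $a_0$ in place of $a$.
Then $\lambda=1-2\nu a_0$, and the proof of Theorem \ref{thm:main}(a) applies with $\Gamma=n^{\lambda+o(1)}$.

For the lower bound, take the design and truth from the proof of Theorem \ref{thm:main}(c), with $\delta$ small and the cube scaled back to $[0,1]^p$.
On the support of the design, this truth equals $\psi(\min_jx_j)$ with $\psi(t)=\tau\cos(2\pi mt)$, where $m\leq\lceil n^a\rceil$ and $\tau=n^{-\nu a-\lambda\delta/2+o(1)}$.
The H\"older constant of $\psi$ is at most $2\pi\tau m^\nu\to0$, so $\psi$ is admissible for large $n$.
Since $\tau/4\geq n^{-\nu a-\delta}$ eventually, the claim follows. \qed

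\end{document}
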